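# Lower bounds for efficient block-sparse recovery via learning with errors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Block-sparse; Orthogonal matching pursuit; Multiple measurement vectors; Redundant blocks; Learning with errors

## Abstract

A greedy algorithm recovers a random signal with $K$ active blocks out of $M$, each of rank $d$, from $L\le K$ measurement vectors of length $m=O(K(d+L^{-1}\ln M))$. Yet one vector of length $K(d+1)$ determines the support. In this paper, we prove that a gap of this kind confronts every polynomial-time algorithm if learning with errors (LWE) is hard. The dictionary is Gaussian, the support is uniform, the coefficients are random signs or Gaussian, and the noise has any inverse-polynomial level. For $d,L\le\ln M$, $K\le M^{1-\epsilon}$ and $m\ge K$, efficient recovery fails when
$$mLg\,(\ln K+10\ln\ln M)\le(2-\epsilon)K\ln(M/K),$$
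where $g=1$ for signs and $g=\lceil L/d\rceil$ for Gaussian coefficients. The standard LWE assumption covers $K\ge M^\epsilon$. Its subexponential form covers sufficiently large polylogarithmic $K$. In the latter case, if $g=1$ and $dL\le\ln M$, greedy recovery is optimal up to a factor $O(\ln\ln M)$. For signs, we also obtain a lower bound for exact noiseless recovery with a quantized Gaussian dictionary.

## 1. Introduction

Sparse representation explains a signal by a few elements of a dictionary. In multi-band sampling, face recognition and motion segmentation, these elements come in blocks, and only a few blocks are active [1–3]. When $L$ measurement vectors share the active blocks, the data take the form
$$\mathbf Y=\sum_{j\in\Gamma}\mathbf A[j]\mathbf X[j]+\sigma\mathbf E\in\mathbb R^{m\times L}.\tag{1}$$
Here the dictionary has $M$ blocks of rank $d$, the unknown support $\Gamma$ has $K$ elements, and $\sigma\mathbf E$ is noise. The case $L>1$ is the multiple measurement vectors (MMV) model.

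Greedy algorithms are a common way to find $\Gamma$. Block orthogonal matching pursuit (OMP) was analyzed in [2]. Fu et al. [4] extended it to redundant blocks, whose columns are linearly dependent, and to the MMV model. Their recovery conditions use the block restricted isometry property. For a Gaussian dictionary and a random signal, the known guarantees for efficient methods require about $K\ln M$ rows when $d=L=1$ [5]. Additional measurement vectors reduce this cost [6,7].

Uniqueness requires much less: without noise, $m=Kd+1$ and $L=1$ suffice for a generic signal. The MUSIC algorithm reaches this number of rows, but it needs $L\ge Kd$ [8,9]. It is natural to ask whether a better algorithm could work with $m=O(Kd)$ and a constant number of measurement vectors.

Existing lower bounds do not answer this question. The hardness results in [10,11] use specially constructed dictionaries, and the one in [12] uses correlated columns. Worst-case hardness is also a poor guide, since a random support can make regression easy on an arbitrary design [13]. For a Gaussian dictionary and a random signal, a hard regime is supported by the overlap gap property [14] and by low-degree calculations [15], which concern restricted classes of algorithms.

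The closest result is due to Gupte, Vafa and Vaikuntanathan [16]. From lattice assumptions, they derived hardness for ill-conditioned designs in the identifiable regime. For essentially isotropic Gaussian designs, they derived hardness in the regime with many solutions. To our knowledge, no reduction from a standard assumption was known for a Gaussian dictionary and an independent random signal whose support is identifiable.

This paper makes three contributions. First, we give such a reduction from the learning with errors (LWE) problem [17]. It holds for blocks and for multiple measurement vectors, in the range stated in the abstract, and it also rules out partial recovery. Second, we compare the lower bound with a greedy upper bound. The two differ by a factor $O(\ln K)$ when $dL\le\ln M$ and either the coefficients are signs or $L\le d$. Third, for signs, we remove the noise altogether when the dictionary is stored with $O(\ln M)$ bits per entry.

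The proof uses the lossy-mode method of cryptography [18–20]: a random matrix is replaced by an indistinguishable one that destroys information. Turning uniform residues into Gaussian variables is also a known device [21,22]. Our new step is to hide the lattice structure in the products $\mathbf A[j]\mathbf X[j]$. This handles real coefficients and keeps $\mathbf A$ apparently independent of the signal. For several Gaussian measurement vectors, the step needs blocks with at least $L$ columns. Block structure is therefore the tool even for the ordinary MMV model with $d=1$.

Section 2 defines the model and gives the recovery conditions. Section 3 proves the lower bounds. Section 4 compares the two, and Section 5 concludes.

We close this section with the notation. Matrices and vectors are boldface. For a set $T$ of block indices, $\mathbf A_T$ and $\mathbf X_T$ collect the corresponding blocks. $\mathbf P_T$ is the orthogonal projector onto the range of $\mathbf A_T$, and $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$. The spectral norm, Frobenius norm, $r$th singular value and pseudo-inverse are $\rho(\cdot)$, $\|\cdot\|_F$, $s_r(\cdot)$ and $(\cdot)^\dagger$. A *Gaussian matrix* has independent $N(0,1)$ entries. We write $\lambda=\ln M$. Limits are taken as $M\to\infty$ and $K\to\infty$, and *negligible* means $M^{-\omega(1)}$. An *efficient algorithm* is randomized, runs in time polynomial in $M$, and reads its input to polynomially many bits.

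## 2. Greedy recovery: the upper bound

In this section, we fix the random model and show what exhaustive search and block OMP achieve in it. The arguments are standard and serve as a benchmark for Section 3.

### 2.1. Preliminary of the random block model

**Definition 1.** In the *random block model*, the following ingredients of (1) are independent.

- The blocks $\mathbf A[j]\in\mathbb R^{m\times d}$ and the noise $\mathbf E$ are Gaussian matrices.
- The support $\Gamma$ is a uniform $K$-subset of $\{1,\dots,M\}$.
- The entries of $\mathbf X[j]\in\mathbb R^{d\times L}$, $j\in\Gamma$, are independent uniform signs (*binary sources*) or independent $N(0,1)$ variables (*Gaussian sources*).

An algorithm receives $\mathbf A$, $\mathbf Y$ and the parameters.

**Remark 1.** A redundant block has the form $\mathbf A[j]\mathbf B_j$, where $\mathbf B_j$ has rank $d$ and more than $d$ columns. Theorems 1 and 2 use only the ranges of the blocks, so they apply to such dictionaries. The lower bounds apply too, for fixed or independently sampled $\mathbf B_j$ of polynomial size, because an algorithm given $\mathbf A[j]$ can form $\mathbf A[j]\mathbf B_j$ itself.

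**Lemma 1** (see [23]). *Let $\mathbf G\in\mathbb R^{k\times t}$ be a Gaussian matrix and let $u>0$.*

*(a) $\Pr(\chi_k^2\le uk)\le(eu)^{k/2}$ and $\Pr(\chi_k^2\ge2k)\le e^{-k/8}$.*

*(b) For fixed $\mathbf R$, we have $\|\mathbf G\mathbf R\|_F\le\sqrt k\,\|\mathbf R\|_F+u\rho(\mathbf R)$ with probability at least $1-e^{-u^2/2}$.*

*(c) If $t\le k$, all singular values of $\mathbf G$ lie within $\sqrt t+u$ of $\sqrt k$ with probability at least $1-2e^{-u^2/2}$.*

*(d) If $t\le k$, a $k\times t$ matrix of independent signs or $N(0,1)$ variables has squared spectral norm at most $C_0k$ with probability at least $1-2e^{-k}$, where $C_0$ is absolute.*

### 2.2. Exact recovery conditions

For either kind of source, with probability at least $1-K/M^2$,
$$|\mathbf X[j]_{11}|\ge M^{-2}\quad\text{for all }j\in\Gamma.\tag{2}$$

**Theorem 1.** *If $m\ge K(d+1)$ and $\sigma\le M^{-4}$, exhaustive search recovers $\Gamma$ from one measurement vector with probability $1-o(1)$.*

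**Proof.** Keep $K(d+1)$ rows and the first column $\mathbf y$ of $\mathbf Y$. Choose the $K$-set $T$ that minimizes $\|\mathbf P_T^\perp\mathbf y\|_2^2$. For $T=\Gamma$, this quantity is distributed as $\sigma^2\chi_K^2$, so it is at most $2K\sigma^2$ with probability $1-o(1)$.

For $T\ne\Gamma$, condition on $\mathbf A_T$ and on coefficients satisfying (2). The quantity is then distributed as $v\chi_K^2$ with $v\ge M^{-4}$. By Lemma 1(a), it is at most $2K\sigma^2$ with probability at most $(2eM^{-4})^{K/2}$. A union bound over at most $M^K$ sets completes the proof. ∎

Like the algorithms of [4], the following pursuit relies on the subspace spanned by each block.

**Algorithm 1.** Start with $T=\varnothing$. Repeat $K$ times: set $\mathbf R=\mathbf P_T^\perp\mathbf Y$, and add to $T$ an index $j\notin T$ that maximizes $\|\mathbf P_{\{j\}}\mathbf R\|_F$. Return $T$.

**Theorem 2.** *There is an absolute constant $C$ such that, if $L\le K$, $\sigma\le M^{-4}$ and*
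$$m\ge CK(d+\lambda/L),\tag{3}$$
*then Algorithm 1 returns $\Gamma$ with probability $1-o(1)$.*

**Proof.** We follow the method of Tropp and Gilbert [5]. With probability $1-o(1)$, (2) holds, $\|\mathbf E\|_F^2\le2mL$, and the singular values of $\mathbf A_\Gamma$ and of every block lie in $[0.9\sqrt m,1.1\sqrt m]$.

Consider the run in which only indices of $\Gamma$ may be chosen. Its residuals are independent of the inactive blocks. It suffices to show that no inactive block would be preferred at any step of this run.

At a given step, let $J=\Gamma\setminus T$ and $t=|J|$. Then $\mathbf R=\mathbf P_T^\perp\mathbf A_J\mathbf X_J+\sigma\mathbf P_T^\perp\mathbf E$. The singular values of $\mathbf P_T^\perp\mathbf A_J$ lie in the same interval as above, and (2) gives $\sigma\|\mathbf E\|_F\le0.1\sqrt m\,\rho(\mathbf X_J)$. Hence $\|\mathbf A_J^T\mathbf R\|_F\ge0.7m\|\mathbf X_J\|_F$, and
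$$\max_{i\in J}\|\mathbf P_{\{i\}}\mathbf R\|_F\ge0.6\sqrt{m/t}\,\|\mathbf X_J\|_F.\tag{4}$$

Also $\|\mathbf R\|_F\le1.2\sqrt m\|\mathbf X_J\|_F$ and $\rho(\mathbf R)\le1.2\sqrt m\,\rho(\mathbf X_J)$. Apply Lemma 1(b) with $u=\sqrt{6\lambda}$. Except with probability $1/M$, at all steps and for all $j\notin\Gamma$,
$$\|\mathbf P_{\{j\}}\mathbf R\|_F\le\tfrac43\big(\sqrt d\,\|\mathbf X_J\|_F+\sqrt{6\lambda}\,\rho(\mathbf X_J)\big).\tag{5}$$

By (3)–(5), it remains to show that $t\rho(\mathbf X_J)^2/\|\mathbf X_J\|_F^2=O(K/L)$. This is immediate for $t\le K/L$. For $t>K/L$, Lemma 1(d) gives $\rho(\mathbf X_J)^2\le C_0Kd$. Moreover, $\|\mathbf X_J\|_F^2\ge e^{-5}tdL$ for all such $J$. For binary sources this is obvious. For Gaussian sources, Lemma 1(a) and $\binom Kt\le(eL)^t\le e^{tL}$ bound the probability of an exception by $Ke^{-K}$. ∎

## 3. The reduction from LWE: the lower bound

In this section, we construct a dictionary that cannot be told from a Gaussian one, but for which $\mathbf Y$ carries too little information to determine $\Gamma$.

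### 3.1. Preliminary of LWE

**Definition 2** (Regev [17]). In $\mathrm{LWE}(n,q)$, one must distinguish independent uniform samples from $\mathbb Z_q^n\times[0,1)$ from independent samples
$$(\mathbf h,\ \langle\mathbf s,\mathbf h\rangle/q+f\bmod1).$$
Here $\mathbf s\in\mathbb Z_q^n$ is a uniform secret common to all samples, $\mathbf h\in\mathbb Z_q^n$ is uniform, and $f\sim N(0,n/q^2)$.

We use two forms of the usual hardness assumption.

- **(P)** For every constant $c$, all large $n$ and every power of two $q\le n^c$, no circuit of size $n^c$ solves $\mathrm{LWE}(n,q)$ with advantage $n^{-c}$.
- **(S)** For some $\eta\in(0,1/2]$, the same holds with $2^{n^\eta}$ in place of $n^c$.

At this noise width, there are quantum reductions from worst-case lattice problems to LWE [17,24].

For fixed $\epsilon>0$, call $K$ *admissible* if (P) holds and $K\ge M^\epsilon$, or if (S) holds and $K\ge\lambda^{3/\eta}$. In both cases $K\ge\lambda^6$ for large $M$.

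**Lemma 2.** *Let $K\le M$ be admissible and $n=\lfloor\sqrt K\rfloor$. Let $m$, $t$ and the power of two $q$ be polynomially bounded in $M$. Let $\mathbf S\in\mathbb Z_q^{m\times n}$ and $\mathbf H\in\mathbb Z_q^{n\times t}$ be uniform, and let $\mathbf F$ have independent $N(0,n/q^2)$ entries. Then circuits of size polynomial in $M$ have negligible advantage in distinguishing*
$$\mathbf U=\mathbf S\mathbf H/q+\mathbf F\bmod1\tag{8}$$
*from a uniform matrix $\mathbf U\in[0,1)^{m\times t}$.*

**Proof.** Replace the rows of $\mathbf U$ by uniform rows one at a time. Two consecutive distributions can be simulated from $t$ samples of $\mathrm{LWE}(n,q)$, by drawing the secrets of the other rows ourselves. Thus advantage $\delta$ yields advantage $\delta/m$ for LWE. Under (P), every polynomial in $M$ is bounded by a polynomial in $n$. Under (S), we have $n^\eta\ge\lambda^{3/2}/2$, so $2^{n^\eta}$ exceeds every polynomial in $M$. ∎

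The next lemma generates a Gaussian block with prescribed residues in prescribed directions.

**Lemma 3.** *Let $\mathbf W\in\mathbb R^{p\times r}$ satisfy $s_r(\mathbf W)\ge\tau\ge\Delta>0$. Given $\mathbf U\in[0,1)^{m\times r}$, one can sample $\mathbf B\in\mathbb R^{m\times p}$ such that*
$$\mathbf B\mathbf W\in\Delta(\mathbf U+\mathbb Z^{m\times r}).\tag{9}$$
*If $\mathbf U$ is uniform, then $\mathbf B$ is within total variation distance $2mr\,e^{-2\pi^2\tau^2/\Delta^2}$ of a Gaussian matrix.*

**Proof.** Let $\varphi$ be the density of $N(0,\tau^2)$. Draw $\mathbf V'$ with independent $N(\mathbf0,\mathbf W^T\mathbf W-\tau^2\mathbf I)$ rows. Draw each entry $V''_{ab}$ from the coset $\Delta U_{ab}-V'_{ab}+\Delta\mathbb Z$, with probabilities proportional to $\varphi$. With a fresh Gaussian matrix $\mathbf G$, put
$$\mathbf V=\mathbf V'+\mathbf V'',\qquad\mathbf B=\mathbf V\mathbf W^\dagger+\mathbf G(\mathbf I-\mathbf W\mathbf W^\dagger).$$
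Then $\mathbf B\mathbf W=\mathbf V$, which proves (9).

Suppose that $\mathbf U$ is uniform. Given $\mathbf V'$, the entries of $\mathbf V''$ are independent with density $\varphi/\vartheta$, where Poisson summation gives
$$\vartheta(x)=\Delta\sum_{i\in\mathbb Z}\varphi(x+i\Delta)=1+2\sum_{i\ge1}e^{-2\pi^2i^2\tau^2/\Delta^2}\cos(2\pi ix/\Delta).$$
The total variation distance between $\varphi/\vartheta$ and $\varphi$ is at most $\frac12\sup|\vartheta-1|\le2e^{-2\pi^2\tau^2/\Delta^2}$.

If the entries had density exactly $\varphi$, then $\mathbf V$ would be distributed as $\mathbf G'\mathbf W$ for an independent Gaussian matrix $\mathbf G'$. In that case $\mathbf B=\mathbf G'\mathbf W\mathbf W^\dagger+\mathbf G(\mathbf I-\mathbf W\mathbf W^\dagger)$ would be a Gaussian matrix. ∎

**Lemma 4.** *A coset of $\Delta\mathbb Z^t$ has at most $\big(2\pi e(R/\Delta+\frac12)^2\big)^{t/2}$ points of norm at most $R\sqrt t$.*

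**Proof.** Scale by $1/\Delta$. The unit cubes centered at the points have disjoint interiors and lie in the ball of radius $(R/\Delta+\frac12)\sqrt t$. A ball of radius $a\sqrt t$ has volume at most $(2\pi ea^2)^{t/2}$. ∎

### 3.2. The main theorem

Put $g=1$ for binary sources and $g=\lceil L/d\rceil$ for Gaussian sources.

**Theorem 3.** *Fix $\epsilon,\theta\in(0,1]$, $c\ge1$ and an efficient algorithm. The following holds for all sufficiently large $M$. Suppose that $K$ is admissible,*
$$d,L\le\lambda,\qquad K\le K^*\le M^{1-\epsilon},\qquad m\ge K,\tag{10}$$
*that $M^{-c}\le\sigma\le1$, and that*
$$mLg\,(\ln K+10\ln\lambda)\le(2-\epsilon)\,\theta K\ln(M/K^*).\tag{11}$$
*If the algorithm outputs a set $\widehat\Gamma$ of at most $K^*$ indices in the random block model, then*
$$\Pr\big(|\widehat\Gamma\cap\Gamma|\ge\theta K\big)\le M^{-c}.$$

Exact recovery is the case $\theta=1$, $K^*=K$.

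**Proof.** Suppose that the probability exceeds $M^{-c}$ for infinitely many $M$. We construct a distinguisher that contradicts Lemma 2.

Put
$$\ell=\ln(M/K^*)\ge\epsilon\lambda,\qquad k=\lfloor K/g\rfloor,\qquad n=\lfloor\sqrt K\rfloor,\qquad\tau=\lambda^{-3}.$$
Let $\Delta$ be the largest power of two not exceeding $\lambda^{-4}$, and let $q$ be the least power of two not less than $M^{2c+2}$. Note that $g\le\lambda$ and $k\ge K/(2\lambda)$. By (11), $m\le2K\lambda$.

*Step 1. The distinguisher.* Draw a coefficient matrix $\mathbf X[j]$ from the source distribution for every $j=1,\dots,M$. Independently, arrange the indices in a uniformly random order. Let $\Gamma_0$ consist of the first $K-gk$ indices. Cut the others into $M'$ consecutive *groups* of size $g$, leaving fewer than $g$ indices unused. Then $M'\ge M/(2g)$.

For each group $J$, factor the $gd\times L$ matrix $\mathbf X_J$ as $\mathbf W_J\mathbf C_J$, with $\mathbf W_J\in\mathbb R^{gd\times r}$ and $\mathbf C_J$ an integer matrix:

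- for binary sources, $r=d$, $\mathbf W_J=\mathbf I_d$ and $\mathbf C_J=\mathbf X_J$;
- for Gaussian sources, $r=L$, $\mathbf W_J=\mathbf X_J$ and $\mathbf C_J=\mathbf I_L$.

Call $J$ *good* if $s_r(\mathbf W_J)\ge\tau$, and *bad* otherwise.

Take a challenge $\mathbf U$ from Lemma 2 with $t=rM'$ columns, and assign an $m\times r$ submatrix $\mathbf U_J$ to each group. For a good group, generate $\mathbf A_J$ from $\mathbf W_J$ and $\mathbf U_J$ by Lemma 3. Draw all other blocks as fresh Gaussian matrices.

Finally, independently choose a uniform set $\mathcal J$ of $k$ groups. Let $\Gamma$ be the union of $\Gamma_0$ and these groups, and set
$$\mathbf Z=\sum_{j\in\Gamma}\mathbf A[j]\mathbf X[j],\qquad\mathbf Y=\mathbf Z+\sigma\mathbf E.$$
Run the algorithm on $(\mathbf A,\mathbf Y)$. Accept if all three of the following hold:

- (i) $|\widehat\Gamma\cap\Gamma|\ge\theta K$;
- (ii) at most $k/\ln\lambda$ groups in $\mathcal J$ are bad;
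- (iii) $\|\mathbf Z\|_F^2\le4mLKd$.

*Step 2. A uniform challenge.* The random ordering makes $\Gamma$ a uniform $K$-set, independent of the coefficients. Condition on the coefficients, the ordering and $\mathcal J$. Since $\tau/\Delta\ge\lambda$, Lemma 3 shows that $\mathbf A$ is within negligible total variation distance of a Gaussian matrix. Thus $(\mathbf A,\mathbf Y,\Gamma)$ follows the random block model up to a negligible error.

For binary sources, no group is bad. For Gaussian sources, $\mathbf W_J$ has $gd\ge L$ rows. If $s_L(\mathbf W_J)<\tau$, some column lies within $\tau\sqrt L$ of the span of the others. Each such distance stochastically dominates $|N(0,1)|$. Hence a group is bad with probability at most $L^{3/2}\tau\le\lambda^{-3/2}$, independently of the other groups. It follows that (ii) fails with probability at most
$$2^k(\lambda^{-3/2})^{k/\ln\lambda}=(2e^{-3/2})^k,$$
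which is negligible.

By Lemma 1(a) and (b), except with negligible probability, $\|\mathbf X_\Gamma\|_F^2\le2KdL$ and $\|\mathbf Z\|_F^2\le2m\|\mathbf X_\Gamma\|_F^2$. These give (iii). The distinguisher therefore accepts with probability at least $M^{-c}-M^{-\omega(1)}$.

*Step 3. An LWE challenge: the form of the data.* Now $\mathbf U_J=\mathbf S\mathbf H_J/q+\mathbf F_J\bmod1$. For a good group, multiply (9) by the integer matrix $\mathbf C_J$ to obtain
$$\mathbf A_J\mathbf X_J\in\Delta\big(\mathbf S\mathbf H_J\mathbf C_J/q+\mathbf F_J\mathbf C_J+\mathbb Z^{m\times L}\big).$$
Let $\mathcal B\subseteq\mathcal J$ be the set of bad active groups, and define
$$\mathbf Q=\sum_{J\in\mathcal J\setminus\mathcal B}\mathbf H_J\mathbf C_J\bmod q,\qquad\mathbf D=\Delta\sum_{J\in\mathcal J\setminus\mathcal B}\mathbf F_J\mathbf C_J,\qquad\mathbf Z_0=\mathbf Z-\mathbf D.$$
Then
$$\mathbf Z_0\in\mathbf A_{\Gamma_0}\mathbf X_{\Gamma_0}+\sum_{J\in\mathcal B}\mathbf A_J\mathbf X_J+\Delta\mathbf S\mathbf Q/q+\Delta\mathbb Z^{m\times L}.\tag{12}$$

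Let $\omega$ collect the ordering, all coefficients, $\mathbf S$, $\mathbf H$, $\mathbf F$ and $\mathbf A$. The set $\mathcal J$ is independent of $\omega$.

The matrix $\mathbf F$ is independent of the coefficients, the ordering and $\mathcal J$. Therefore
$$\mathbb E\|\mathbf D\|_F^2\le\frac n{q^2}\,mKdL\le\frac{M^{5/2}}{q^2},\qquad\mathbb E\|\mathbf D\|_F\le M^{-2c-3/4}.$$
Given $\omega$ and $\mathcal J$, the laws of $\mathbf Z+\sigma\mathbf E$ and $\mathbf Z_0+\sigma\mathbf E$ are within total variation distance $\|\mathbf D\|_F/\sigma$. We may thus give the algorithm $\mathbf Z_0+\sigma\mathbf E$ instead of $\mathbf Y$, and also require $\|\mathbf D\|_F\le1$ for acceptance. Together, these changes alter the acceptance probability by at most $2M^{-c-3/4}$.

*Step 4. An LWE challenge: counting.* On acceptance, $\|\mathbf Z_0\|_F\le3\sqrt{mLKd}$. By (12), $\mathbf Z_0$ lies in a coset of $\Delta\mathbb Z^{m\times L}$ determined by $\omega$, $\mathcal B$ and $\mathbf Q$.

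By (ii), there are at most $(M+1)^{k/\ln\lambda}$ choices of $\mathcal B$. There are $q^{nL}$ choices of $\mathbf Q$. Apply Lemma 4 with $R=3\sqrt{Kd}$ and $1/\Delta\le2\lambda^4$. For large $M$, each coset contains at most $(K\lambda^{10})^{mL/2}$ points of the required norm. Thus, on acceptance, $\mathbf Z_0$ belongs to a set $\mathcal Z(\omega)$ that depends only on $\omega$ and satisfies
$$|\mathcal Z(\omega)|\le(M+1)^{k/\ln\lambda}\;q^{nL}\;(K\lambda^{10})^{mL/2}.\tag{13}$$

The logarithm of the first factor is $o(k\ell)$. So is that of the second, because $nL\ln q=O(\sqrt K\lambda^2)$, $k\ell\ge\epsilon K/2$ and $K\ge\lambda^6$. Applying (11) to the third factor gives
$$\ln|\mathcal Z(\omega)|\le(1-\epsilon/2+o(1))\,\theta k\ell.\tag{14}$$

Fix $\omega$, $\mathbf E$ and the random bits of the algorithm. The set $\mathcal J$ is still uniform. Each element of $\mathcal Z(\omega)$ now yields a fixed output $\widehat\Gamma$, which meets at most $K^*$ groups. Since $|\Gamma_0|<g$, condition (i) requires at least $\theta k-1$ of these groups to lie in $\mathcal J$. The probability of this event is at most
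$$2^k(K^*/M')^{\theta k-1}\le2^k(2gK^*/M)^{\theta k-1}=e^{-(1-o(1))\theta k\ell}.\tag{15}$$
A union bound over $\mathcal Z(\omega)$, using (14) and (15), gives a negligible acceptance probability in the modified experiment.

The original distinguisher therefore accepts an LWE challenge with probability at most $2M^{-c-3/4}+M^{-\omega(1)}$. By Step 2, its advantage is at least $M^{-c}/2$ for infinitely many $M$. This contradicts Lemma 2. ∎

**Remark 2.** We have described the distinguisher over the reals, but finite precision suffices. It samples Gaussians and one-dimensional discrete Gaussians, and it takes pseudo-inverses only of matrices with $s_r\ge\tau$. These operations can be performed to any polynomial number of bits with negligible failure probability. The entries of $\mathbf Y$ have bounded densities, as do those of $\mathbf A$ for a uniform challenge. With enough guard bits, their computed digits agree with the ideal ones except with negligible probability. For an LWE challenge, the proof needs only that the computed digits of $\mathbf A$ do not depend on $\mathcal J$.

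### 3.3. Exact recovery without noise

The noise in Theorem 3 serves only to hide $\mathbf D$. When the dictionary is stored with finite precision, we can count the values of $\mathbf D$ instead.

Let $b$ be an integer with $2\log_2M\le b\le c\log_2M$. Let $\widetilde{\mathbf A}$ be obtained by rounding each entry of $\mathbf A$ to the nearest multiple of $2^{-b}$. The algorithm now receives $\widetilde{\mathbf A}$ and the exact data $\mathbf Y=\widetilde{\mathbf A}_\Gamma\mathbf X_\Gamma$.

**Theorem 4.** *Consider this noiseless model with binary sources.*

*(a) If $m\ge K(d+1)$, then with probability at least $1-M^{-K}$, no $K$-set of blocks other than $\Gamma$ spans the first column of $\mathbf Y$.*

*(b) Suppose that $K$ is admissible, (10) holds, and*
$$mL(\ln K+10\ln\lambda)\le\tfrac34\,\theta K\ln(M/K^*).\tag{16}$$
*Then the conclusion of Theorem 3 holds.*

**Proof.** (a) Fix a $K$-set $T\ne\Gamma$ and one column of a block in $\Gamma\setminus T$. Condition on everything else. If $\widetilde{\mathbf A}_T$ spans the first column of $\mathbf Y$, the chosen column lies in a fixed affine subspace of dimension at most $Kd$. At least $K$ of its entries are then determined by the others. This has probability at most $2^{-bK}\le M^{-2K}$. A union bound over $T$ proves (a).

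(b) Use the distinguisher of Theorem 3 with $q=2^b\Delta$. Round its dictionary, put $\mathbf Y=\widetilde{\mathbf A}_\Gamma\mathbf X_\Gamma$, and test $\mathbf Y$ in place of $\mathbf Z$ in (iii). Here $g=1$, $k=K$, and all groups are good. Step 2 still applies, because $\|\mathbf X_\Gamma\|_F^2=KdL$ and rounding changes the data by at most $2^{-b}Kd\sqrt{mL}$ in Frobenius norm.

For an LWE challenge, (9) and $\Delta/q=2^{-b}$ give
$$\widetilde{\mathbf A}_J\in\Delta\mathbf S\mathbf H_J/q+2^{-b}\lfloor q\mathbf F_J\rceil+\Delta\mathbb Z^{m\times d},$$
where $\lfloor\cdot\rceil$ denotes entrywise rounding to integers. Hence $\mathbf Y=\mathbf Z_0+\mathbf D$, where
$$\mathbf Z_0\in\Delta\mathbf S\mathbf Q/q+\Delta\mathbb Z^{m\times L},\qquad2^b\mathbf D=\sum_{J\in\mathcal J}\lfloor q\mathbf F_J\rceil\mathbf X_J.$$

Each entry of $2^b\mathbf D$ is a sum of $Kd$ independent symmetric integers. Since $|\lfloor x\rceil|\le2|x|$, the sum is subgaussian with variance proxy $4Kdn$. Except with negligible probability, all entries are therefore at most $\lambda\sqrt{Kdn}$ in absolute value. In that case $\|\mathbf D\|_F\le1$, and $\mathbf D$ has at most $(K^{3/2}\lambda^4)^{mL/2}$ possible values.

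Count the values of $\mathbf Z_0$ as in Step 4. On acceptance, $\mathbf Y$ lies in a set that depends only on $\omega$ and has size at most
$$q^{nL}(K\lambda^{10})^{5mL/4}\le e^{(15/16+o(1))\theta K\ell},$$
by (16). A union bound using (15) shows that the acceptance probability is negligible. This again contradicts Lemma 2. ∎

## 4. Comparison of the bounds

In this section, we take $\sigma=M^{-4}$, so that Theorems 1–3 concern the same model. The first consequence shows that no fixed oversampling factor and no fixed number of measurement vectors suffice for efficient recovery at all sparsity levels.

**Corollary 1.** *Assume (P). Fix $d$, $L$, a number $s\ge d+1$, and*
$$0<a<\frac2{2+sLg}.$$
*Let $K=\lceil M^a\rceil$ and $m=\lceil sK\rceil$. Exhaustive search recovers $\Gamma$ with probability $1-o(1)$, whereas every efficient algorithm does so with negligible probability.*

**Proof.** The first claim is Theorem 1. The condition on $a$ is equivalent to $sLga<2(1-a)$. Hence (11) holds for large $M$ with $\theta=1$, $K^*=K$ and a small fixed $\epsilon$. Apply Theorem 3 for every $c\ge4$. ∎

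For smaller $K$, the lower bound approaches the greedy bound.

**Corollary 2.** *Assume (S), and let $K=\lceil\lambda^{3/\eta}\rceil$, $d,L\le\lambda$ and $m\ge K$. There is a constant $c_\eta>0$ such that, for large $M$, an efficient algorithm that recovers $\Gamma$ with probability at least $1/2$ must have*
$$m\ge c_\eta\,\frac{K\ln M}{Lg\ln\ln M}.\tag{17}$$
*In particular:*

*(a) If $g=1$ and $dL\le\ln M$, the number of rows in Theorem 2 is within a factor $O(\ln\ln M)$ of this lower bound.*

*(b) If $d$ is fixed and $m=O(K)$, then*
$$L=\Omega\Big(\frac{\ln M}{\ln\ln M}\Big)\ \text{for binary sources},\qquad L=\Omega\Big(\sqrt{\frac{\ln M}{\ln\ln M}}\Big)\ \text{for Gaussian sources}.$$

**Proof.** Here $\ln K+10\ln\lambda=O(\ln\lambda)$ and $\ln(M/K)\sim\lambda$, so Theorem 3 gives (17). For (a), the right side of (3) is at most $2CK\lambda/L$. For (b), substitute $g=1$ or $g\le L$ in (17). ∎

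By Theorem 2, $L=\lceil\ln M\rceil$ measurement vectors suffice in the setting of (b) once $m\ge CK(d+1)$.

**Remark 3.** The proofs of Theorems 3 and 4 never use that the signs are unbiased. They also hold when all nonzero coefficients equal one, which is the model of [14]. For $d=L=1$ and $K=M^a$, the bound (11) for exact recovery becomes $m\le(2-\epsilon-o(1))K\ln(M/K)/\ln K$. To first order, this is the information-theoretic threshold at unit noise, in the sparse range studied in [25]. Reducing the noise to any inverse polynomial lets exhaustive search go below this threshold, but does not let an efficient algorithm do so. There is no conflict with recovery by lattice basis reduction [26], which requires exponentially small noise.

## 5. Conclusion

Under LWE, the support of a random block-sparse signal can be identifiable and yet computationally inaccessible, even for a Gaussian dictionary and an arbitrarily small inverse-polynomial noise level. Under subexponential LWE and at polylogarithmic sparsity, block OMP is optimal up to a factor $O(\ln\ln M)$ in the range of Corollary 2(a).

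The lower bounds are conditional, and they do not close the whole gap. They fall short of the greedy bound by a factor of order $\ln K$, so for $K=M^a$ they exclude only a constant oversampling factor, which grows as $a$ decreases. For Gaussian sources with $L>d$, they lose a further factor $\lceil L/d\rceil$. Whether either loss can be removed remains open.
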